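\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\hd}{\mathsf{hd}}
\newcommand{\mirk}{\mathsf{mirk}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\ones}{\mathsf{ones}}
\newcommand{\Agg}{\textsc{$f$-Aggregation}}
\newcommand{\PMirk}{\textsc{$p$-Norm Mirkin Minimization}}
\newcommand{\Root}{\textsc{Quartic Root}}
\newcommand{\probdef}[4]{\begin{center}\begin{minipage}{0.95\linewidth}
#1\\ \textbf{Input:} #2\\ \textbf{#3:} #4\end{minipage}\end{center}}

\title{A Concavity Dichotomy for Aggregating Few Binary Clusterings\\ with Element Multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

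\begin{document}
\maketitle

\begin{abstract}
We study how to aggregate $m$ binary clusterings into one binary clustering. Chen, Hermelin, and Sorge showed that minimizing the sum of Mirkin distances is fixed-parameter tractable with respect to~$m$, and they asked about the $p$-norm of the distances. Their algorithm also works on \emph{succinct} inputs, in which elements that all clusterings treat alike are listed once, with a multiplicity in binary. We show that on succinct inputs the problem is fixed-parameter tractable for $p=1$ and $p=\infty$, but NP-hard with a constant number of clusterings for every rational $p$ in between.

The hardness is part of a dichotomy. Charge each input clustering $f(t)$, where $t$ is the fraction of elements on which it disagrees with the solution, and $f$ is smooth, efficiently computable, symmetric about $1/2$, and nondecreasing up to~$1/2$. The succinct problem is fixed-parameter tractable if $f$ is concave, and NP-hard for constant $m$ otherwise. When all elements are listed explicitly and $p\ge2$ is an integer, we show that fixed-parameter tractability is equivalent to a parameterized algorithm for finding bounded integer roots of quartic polynomials.
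\end{abstract}

\section{Introduction}

Different attributes of the same objects usually lead to different clusterings, and one then looks for a single clustering that represents them all~\cite{GMT07}. A standard way to compare two clusterings is the \emph{Mirkin distance}~\cite{Mirkin96}, the number of pairs of objects that exactly one of them separates. Minimizing the sum of the distances to the inputs may leave some inputs far from the result. Minimizing the largest distance ignores all inputs but the worst. The $p$-norms of the distance vector interpolate between these two goals.

Our starting point is the work of Chen, Hermelin, and Sorge~\cite{CHS24} on the case in which the $m$~inputs and the output have two clusters each. They proved that minimizing the sum is NP-hard, but fixed-parameter tractable with respect to~$m$. They also gave an integer linear program (ILP) whose number of variables is bounded in terms of~$m$. Both positive results group the $n$ objects into at most $2^m$ \emph{types} and use only the number of objects of each type. So both apply to the \emph{succinct encoding}, in which these numbers are written in binary. Their paper ends by proposing other distance measures and other aggregation functions, in particular $p$-norms. We determine how far their approach extends in this direction.

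\paragraph{Our contributions}
The two ends of the scale, $p=1$ and $p=\infty$, are both fixed-parameter tractable in the succinct encoding. One might expect the same in between. We show that for every rational $p>1$ the succinct problem is NP-hard even when $m$ is bounded by a constant that depends only on~$p$. In particular, unless $\mathrm P=\mathrm{NP}$, no ILP of the above kind can be computed in polynomial time from the succinct encoding.

We prove this for a general class of objectives. A \emph{cost profile} $f$ assigns a cost to the fraction of objects on which the solution and an input disagree. We require $f$ to be smooth, efficiently computable, symmetric about $1/2$, and nondecreasing on $[0,1/2]$; see Section~\ref{sec:prelim}. The goal is to minimize the total cost. The $p$-norm corresponds to $f(t)=(t(1-t))^p$. Our main result is the following dichotomy for the succinct encoding.
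\begin{itemize}
\item If $f$ is concave, then the problem is fixed-parameter tractable with respect to $m$ (Theorem~\ref{thm:easy}). This is the argument of~\cite{CHS24} in a more general form.
\item If $f$ is not concave, then the problem is NP-hard for a constant number of input clusterings (Theorem~\ref{thm:main} and Corollary~\ref{cor:hard}).
\end{itemize}
For instance, let $y=t(1-t)$ be the normalized Mirkin distance and let $\theta\ge0$ be rational. The cost $y+\theta y^2$ is tractable for $\theta\le1$ and hard for $\theta>1$.

The reduction simulates arbitrary systems of bounded quadratic Diophantine equations, and this has two consequences for the usual encoding, which lists every object. First, every nonconcave profile is NP-hard there too, with $m$ unbounded. Second, for each integer $p\ge2$, the $p$-norm problem is fixed-parameter tractable with respect to $m$ if and only if the following holds: one can decide in $g(d)\cdot B^{O(1)}$ time, for some computable~$g$, whether a $d$-variate quartic with integer coefficients bounded by~$B$ has a root in $\{0,\dots,B\}^d$ (Theorem~\ref{thm:explicit}).

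\paragraph{Related work}
D\"ornfelder et al.~\cite{DGKW14} first proved hardness of the sum objective for binary clusterings, using Turing reductions. Bonizzoni, Della Vedova, and Dondi~\cite{BDD09} proved NP-hardness for three inputs and two output clusters, but their inputs have many clusters. Chakraborty et al.~\cite{CCDNN25} consider $p$-norms of Mirkin distances for general clusterings under fairness constraints, with the aim of approximation.

The closest relative of our problem asks for a string that minimizes the $p$-norm of its \emph{Hamming} distances to $m$ given strings. It is NP-hard for every rational $p>1$, but fixed-parameter tractable with respect to~$m$~\cite{CHS19}. The case $p=\infty$ is \textsc{Closest String}, for which the ILP over column types goes back to Gramm, Niedermeier, and Rossmanith~\cite{GNR03}. These objectives are convex. Ours are neither convex nor concave.

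Our source of hardness is a theorem of Manders and Adleman~\cite{MA78} on quadratic equations in two unknowns. De Loera et al.~\cite{DHKW06} used it, by squaring the equation, to show that minimizing a quartic over the integer points of a rectangle is NP-hard. We borrow this idea. Wei~\cite{Wei26} proves a recent hardness result for cubics and summarizes what is known in fixed dimension. In these results the objective polynomial is part of the input. Here the function $f$ is fixed, there are no side constraints, and the whole instance must be encoded in the multiplicities of a constant number of types.

Two devices in our string construction also have precedents. A variable is represented by several groups of columns that are forced to agree, as with the column pairs in~\cite{CHS24}. Agreement is enforced by strict convexity and pairs of strings with complementary patterns, as in~\cite{CHS19}.

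\paragraph{Remarks}
Hardness for constant $m$ needs the succinct encoding, because explicit instances with constant $m$ are solvable in polynomial time. For the explicit encoding we prove the equivalence above, and we do not prove W[1]-hardness. Our constant bound on $m$ is large and we have not optimized it. None of our results uses the Exponential Time Hypothesis, whose refutation was recently announced (see~\cite{MIT26}).

\section{Preliminaries}\label{sec:prelim}

We write $[d]$ for $\{1,\dots,d\}$. As in~\cite{CHS24}, a binary clustering of $n$ objects is a string in $\{0,1\}^n$. Let $\ones(s)$ be the number of ones in $s$, and let $\hd(s,s')$ be the Hamming distance. The Mirkin distance is
\[ \mirk(s,s')=\hd(s,s')\cdot\bigl(n-\hd(s,s')\bigr). \]
Let $S=(s_1,\dots,s_m)$ be a sequence of strings of length~$n$; repetitions are allowed. The \emph{type} of column $j$ is the vector $(s_1[j],\dots,s_m[j])$. The \emph{explicit encoding} of $S$ lists the strings. The \emph{succinct encoding} lists the types that occur, each with its multiplicity in binary. The \emph{count vector} of a string $s^*$ records how many ones $s^*$ has in the columns of each type. Every distance $\hd(s^*,s_i)$ is an affine function of the count vector, with coefficients $\pm1$ and constant term $\ones(s_i)$.

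For a fixed rational $p\ge1$, or $p=\infty$, we consider the following problem.
\probdef{\PMirk}{Strings $s_1,\dots,s_m\in\{0,1\}^n$ and a rational $k\ge0$.}{Question}{Does some $s^*\in\{0,1\}^n$ satisfy $\|(\mirk(s^*,s_1),\dots,\mirk(s^*,s_m))\|_p\le k$?}

A \emph{cost profile} is a function $f\colon[0,1]\to\mathbb R$ with the following properties.
\begin{enumerate}[(P1)]
\item $f(t)=f(1-t)$ for all $t$, and $f$ is nondecreasing on $[0,1/2]$.
\item $f$ is continuous on $[0,1]$ and six times continuously differentiable on $(0,1)$.
\item For rational $t$, the value $f(t)$ and, if $0<t<1$, the first four derivatives at $t$ can be approximated within $2^{-b}$ in time polynomial in $b$ and the encoding length of~$t$.
\end{enumerate}
The symmetry in (P1) says that the names of the two clusters do not matter. Define
\[ \cost(s^*)=\sum_{i=1}^m f\bigl(\hd(s^*,s_i)/n\bigr)\qquad\text{and}\qquad \opt(S)=\min_{s^*\in\{0,1\}^n}\cost(s^*). \]
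\probdef{\Agg}{A sequence $S$ of $m$ strings of length $n$ and rationals $k<k'$.}{Task}{Answer yes if $\opt(S)\le k$, and no if $\opt(S)\ge k'$.}
Either answer is allowed in between. The two thresholds only serve to avoid exact comparisons of irrational numbers. If $f$ is a polynomial with rational coefficients, then the problem is equivalent to deciding whether $\opt(S)\le k$.

For rational $p>1$, the function $f_p(t)=(t(1-t))^p$ is a cost profile. It is not concave, since $f_p(0)=f_p'(0)=0$ and $f_p(1/2)>0$. The $p$-norm above equals $n^2\cost(s^*)^{1/p}$ for $f=f_p$. Hence \textsc{$f_p$-Aggregation} reduces to \PMirk{} without changing~$S$: we may assume $k\ge0$, and we take a rational threshold strictly between $n^2k^{1/p}$ and $n^2(k')^{1/p}$.

A \emph{square system} consists of variables $z_1,\dots,z_d$, an integer \emph{bound} $B\ge1$, and equations of two kinds:
\begin{itemize}
\item \emph{linear equations} $a_0+\sum_{i=1}^d a_iz_i=0$ with integers $|a_i|\le B$, and
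\item \emph{square equations} $z_j=z_i^2$.
\end{itemize}
A \emph{solution} is a point of $\{0,\dots,B\}^d$ that satisfies all equations. The \emph{size} of the system is the number of variables plus the number of equations. All numbers are written in binary.

\section{NP-hardness for Nonconcave Cost Profiles}\label{sec:hard}

Throughout this section, $f$ is a fixed cost profile that is not concave. All constants, including those hidden by $O(\cdot)$, depend only on~$f$.

We reduce from square systems in two steps, through the following intermediate objects. A \emph{term} is an affine function $L(z)=h+\sum_i a_iz_i$ with integer \emph{offset} $h$ and integer \emph{coefficients}~$a_i$. A \emph{program} consists of a positive integer $N$, a box $\prod_{i=1}^d[0,W_i]$ with positive integers $W_i$, and a list of terms. The \emph{value} of a list of terms at a real point $z$ is
\[ N^2\sum_{L} f\bigl(L(z)/N\bigr). \]
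We write $\Phi(z)$ for the value of the whole program.

Proposition~\ref{prop:gadget} provides a gadget whose Taylor expansion can be controlled through its offsets. With it we make $\Phi$ approximate a constant plus a sum of squares that encodes the system. Proposition~\ref{prop:strings} then turns a program into strings. Both steps rely on the following lemma.

\begin{lemma}\label{lem:points}
There exist
\begin{enumerate}[(1)]
\item a rational $\tau\in(0,1/2)$ with $f'(\tau)>0$ and $f''(\tau)>0$,
\item a rational $\alpha\in(0,1)$ with $f''(\alpha)<0$ and $f^{(4)}(\alpha)>0$, and
\item a closed interval $J\subset(0,1)$ of positive length on which $f''>0$ and $f'''<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f$ is not concave, $f''$ is positive somewhere. By symmetry and continuity, $f''(a)>0$ for some $a<1/2$. As $f'(a)\ge0$, any rational $\tau$ slightly larger than $a$ satisfies~(1).

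The function $f''$ is positive at $\tau$ and at $1-\tau$, and $\int_\tau^{1-\tau}f''=-2f'(\tau)<0$. So between these points there is an open interval on which $f''$ is negative and at whose ends $f''$ vanishes. The function $f''$ cannot be concave on this interval. Hence $f^{(4)}$ is positive at some point of it, and by continuity at a rational point. This gives~(2).

Finally, apply the mean value theorem to $f''$ between $\tau$ and the first zero of $f''$ after~$\tau$. We obtain a point with $f''>0$ and $f'''<0$, and a small interval around it satisfies~(3).
\end{proof}

Fix rationals $\xi,\delta,\eta>0$ such that
\begin{align*}
&\delta<\tau,\qquad \tau+3\delta\le 1/2,\qquad f'\ge\xi\text{ and }f''\ge\xi\text{ on }[\tau-\delta,\tau+2\delta],\\
&\eta\le\min\{\delta,\tau-\delta\},\qquad \{\alpha\}\cup J\subseteq[3\eta,1-3\eta].
\end{align*}

\paragraph{The gadget}
We combine terms near $\alpha$ with terms in $J$ so that the second-order contributions cancel while the fourth-order contribution is positive. Since $f''$ is positive and strictly decreasing on~$J$, there is a point $\beta$ in the interior of $J$ such that $-2f''(\alpha)/f''(\beta)=R_0/R_1$ for positive integers $R_0$ and~$R_1$. Choose a large positive integer $Q$ and put $R_2=R_0Q^2$. Then
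\[ 2R_1Q^2f''(\alpha)+R_2f''(\beta)=0
\qquad\text{and}\qquad
\kappa:=\tfrac1{12}\bigl(2R_1Q^4f^{(4)}(\alpha)+R_2f^{(4)}(\beta)\bigr)>0, \]
where the inequality holds because the $Q^4$ term dominates. Define further
\[ \gamma=-R_2f'''(\beta)>0,\qquad \lambda=2R_2f''(\beta),\qquad \mu=\sqrt{\gamma/(6\kappa)},\qquad \Gamma=\lceil\mu\rceil+1. \]
Fix a rational $c_0>0$ so small that, whenever $|c|\le c_0$, the equation
\[ 2R_1Q^2f''(\alpha)+R_2f''(\beta_c)=c \]
has a solution $\beta_c$ in a fixed closed subinterval of the interior of~$J$. As $f'''$ is bounded away from zero on~$J$, we have $\beta_c=\beta+O(|c|)$, and bisection approximates $\beta_c$ to $b$ bits in time polynomial in~$b$. The same running time therefore suffices for all the constants above, and for every number~$c$ used below.

Let $B$ and $K$ be positive integers such that $K/B$ exceeds a sufficiently large constant. Let $N=K^2$, and assume that $\alpha N$ is an integer. Let $X$ be an affine function whose coefficients and constant term lie in $\{-1,0,1\}$. Let $v$ be either the constant $0$ or a variable that does not occur in~$X$. For $|c|\le c_0$, the gadget $G(c,X,v)$ consists of
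\begin{itemize}
\item $R_1$ copies of each of the four terms $\alpha N\pm h_1\pm QX$,
\item $R_2$ copies of each of the two terms $h_2+v\pm X$, and
\item $2R_2$ copies of the term $h_2-v$.
\end{itemize}
The integers $h_1$ and $h_2$ depend on $c$ and $N$ and are provided by the next proposition.

\begin{proposition}\label{prop:gadget}
In time polynomial in $\log N$ one can choose $h_1$ and $h_2$ such that all offsets of $G(c,X,v)$ lie in $[2\eta N,(1-2\eta)N]$ and the following holds for real values of $X$ and $v$. Let $C$ be the value of the gadget for $X=v=0$.
\begin{enumerate}[(1)]
\item If $v=0$ and $|X|\le2B$, then the value is $C+cX^2+O(B^5/K)$.
\item If $|c|\le\Gamma/K$, $|X|\le\Gamma BK$, and $0\le v\le B$, then the value is
\[ C+cX^2+\kappa (X/K)^4-\gamma v(X/K)^2+\lambda v^2+O(B^5/K). \]
\end{enumerate}
\end{proposition}

\begin{proof}
We use $h_2$ for a coarse adjustment of the coefficient of $X^2$, and $h_1$ for a fine one. Choose $h_2$ with $N\beta_c\le h_2\le N\beta_c+2$. Since $f''$ decreases on $J$, the residual
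\[ \rho=c-2R_1Q^2f''(\alpha)-R_2f''(h_2/N) \]
satisfies $0\le\rho=O(1/N)$. Choose $h_1$ within distance $2$ of
\[ N\sqrt{\rho\big/\bigl(R_1Q^2f^{(4)}(\alpha)\bigr)}=O(K). \]
Both choices only need approximations with $O(\log N)$ bits. Put $\alpha_\pm=\alpha\pm h_1/N$ and $\beta'=h_2/N$. Then $\alpha_\pm=\alpha+O(1/K)$ and $\beta'\in J$, which gives the claim about the offsets. Moreover,
\[ R_1Q^2\bigl(f''(\alpha_+)+f''(\alpha_-)-2f''(\alpha)\bigr)
=R_1Q^2f^{(4)}(\alpha)\frac{h_1^2}{N^2}+O\Bigl(\frac{h_1^4}{N^4}\Bigr)=\rho+O(K^{-3}). \]
Consequently,
\[ c':=R_1Q^2\bigl(f''(\alpha_+)+f''(\alpha_-)\bigr)+R_2f''(\beta')=c+O(K^{-3}). \]

In both cases of the proposition, all arguments of $f$ lie in $[\eta,1-\eta]$. We expand each term to fourth order around $\alpha_+$, $\alpha_-$, or $\beta'$. The odd powers cancel among the terms around $\alpha_\pm$. Around $\beta'$, the four increments $v+X$, $v-X$, $-v$, $-v$ have first four power sums
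\[ 0,\qquad 2X^2+4v^2,\qquad 6vX^2,\qquad 2X^4+12v^2X^2+4v^4. \]
Hence the value of the gadget is
\begin{align*}
&C+c'X^2+\kappa'\frac{X^4}{N^2}+R_2f'''(\beta')\frac{vX^2}{N}+2R_2f''(\beta')v^2\\
&\qquad+O\Bigl(\frac{v^2X^2+v^4}{N^2}+\frac{(|X|+v)^5}{N^3}\Bigr),
\end{align*}
where $12\kappa'=R_1Q^4\bigl(f^{(4)}(\alpha_+)+f^{(4)}(\alpha_-)\bigr)+R_2f^{(4)}(\beta')$.

Statement~(1) follows at once. In case~(2) we have $\beta'=\beta+O(1/K)$. So the coefficients of $X^4/N^2$, $vX^2/N$, and $v^2$ differ from $\kappa$, $-\gamma$, and $\lambda$ by $O(1/K)$, and these three monomials are $O(B^4)$. Finally, $(c'-c)X^2=O(B^2/K)$, and the remainder is $O(B^5/K)$.
\end{proof}

\paragraph{From programs to strings}
There is a constant $C_1>0$ such that, for all $t\in[\eta,1-\eta]$ and $t'\in[0,1]$,
\begin{align}
|f(t')-f(t)|&\le C_1|t'-t|,\label{eq:lip}\\
f(t')&\ge f(t)+f'(t)(t'-t)-C_1(t'-t)^2.\label{eq:quad}
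\end{align}
Indeed, Taylor's theorem applies if $|t'-t|\le\eta/2$, and otherwise it suffices that $f$ is bounded and that $f'$ is bounded on $[\eta,1-\eta]$. Put $\xi'=\xi\delta(1-2\tau)$. Fix an integer $q\ge2C_1/\xi'$ such that $\tau q$ is an integer, and put $\ell=2qQ$. A program is \emph{admissible} if $q$ divides $N$, all coefficients have absolute value at most~$Q$, all offsets lie in $[2\eta N,(1-2\eta)N]$, and $\ell\sum_iW_i\le2\eta N$.

\begin{proposition}\label{prop:strings}
Given an admissible program with $d$ variables and $r$ terms, one can compute in polynomial time the succinct encoding of $O(rd^3)$ strings of length $n=2N$ with the following properties. Here $C_0$ is a number that can be approximated in polynomial time.
\begin{enumerate}[(1)]
\item For each integer point $z$ of the box, some string has cost $C_0+\ell N^{-2}\Phi(z)$.
\item For each string $s^*$, there is a real point $z$ of the box with $\cost(s^*)\ge C_0+\ell N^{-2}\Phi(z)$. If this point is not integral, then $\cost(s^*)\ge C_0+\ell N^{-2}(\Phi(z)+1)$.
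\end{enumerate}
\end{proposition}

\begin{proof}
For each variable $z_i$ we create $\ell$ \emph{blocks} $(i,1),\dots,(i,\ell)$ of $W_i$ columns each. This takes $F=\ell\sum_iW_i\le\eta n$ columns. The other $n-F$ columns form the \emph{frame}. We split the frame into $q$ consecutive \emph{segments} of equal length, which is possible since $q$ divides $n$ and~$F$.

A \emph{pattern} is an array $\sigma\in\{-1,+1\}^{[d]\times[\ell]}$. A string \emph{has pattern}~$\sigma$ if it is all zeros on the blocks with $\sigma_{ij}=+1$ and all ones on the other blocks. Suppose that $s$ has pattern $\sigma$, and that $s^*$ is zero on the frame and has $x_{ij}$ ones in block $(i,j)$. Then
\begin{equation}\label{eq:dist}
\hd(s^*,s)=\ones(s)+\langle\sigma,x\rangle,\qquad\text{where }\langle\sigma,x\rangle=\sum_{i,j}\sigma_{ij}x_{ij}\in[-F,F].
\end{equation}
The instance consists of two groups of strings.

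\begin{description}
\item[Group 1.] These strings fix the frame and make the blocks of a variable agree. Let $\sigma^0$ be the pattern with $\sigma^0_{ij}=+1$ exactly for $j\le\ell/2$. Let the list $\Sigma$ contain $\sigma^0$, each pattern obtained from $\sigma^0$ by swapping two entries $(i,j)$ and $(i,j')$ with $j\le\ell/2<j'$, and the negatives of all these patterns. For each $\sigma\in\Sigma$ and each set $I\subset[q]$ of size $\tau q$, take $M$ copies of the string that has pattern $\sigma$, is one on the segments in~$I$, and is zero on the other segments. Here $M=O(rd^2)$ is an integer with
\[ M\ge 2\ell rC_1/\xi'\qquad\text{and}\qquad M\xi/4\ge r\ell^3d^2C_1+4\ell. \]
Each of these strings has $A=\tau(n-F)+F/2$ ones. Let $C_0$ be $f(A/n)$ times the number of strings in this group.

\item[Group 2.] These strings represent the terms. For a term $h+\sum_ia_iz_i$, choose a pattern with $\sum_j\sigma_{ij}=2a_i$ for each $i$. It exists because $\ell$ is even and $2|a_i|\le\ell$. Consider its $\ell$ cyclic shifts, where the index $j$ is shifted for all $i$ at once. For each shift, take the string that has this pattern, has exactly $2h$ ones in total, and whose ones in the frame form a prefix of the frame. It exists because $F\le2h\le n-F$.
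\end{description}

There are $O(rd^3)$ strings and at most $d\ell+q+\ell r$ types, so the succinct encoding can be computed in polynomial time. Consider a string that is zero on the frame. Its distances to Group~1 differ from $\tau n$ by at most $F$, so they lie in $[(\tau-\delta)n,(\tau+\delta)n]$. By~\eqref{eq:dist}, its distances to Group~2 lie in $[\eta n,(1-\eta)n]$. We now show that it suffices to consider such strings, and we then determine their cost.

\begin{claim}\label{cl:frame}
Let $s^*$ have $y\le(n-F)/2$ ones in the frame, and let $s^0$ arise from $s^*$ by setting the frame to zero. Then $\cost(s^0)\le\cost(s^*)$.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Let $y_g$ be the number of ones of $s^*$ in segment~$g$. Fix $\sigma\in\Sigma$ and choose $I$ uniformly at random. The distance from $s^0$ to the corresponding string of Group~1 is $t_0n$ for some $t_0\in[\tau-\delta,\tau+\delta]$ that does not depend on~$I$. The distance from $s^*$ is $t_0n+Y$, where $Y=y-2\sum_{g\in I}y_g$. The events $g\in I$ have probability $\tau$ and are pairwise negatively correlated. Therefore
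\[ \mathbb E\,Y=(1-2\tau)y\qquad\text{and}\qquad \operatorname{Var}Y\le4\tau(1-\tau)\sum_gy_g^2\le yn/q. \]

Put $t_1=t_0+(1-2\tau)y/n$, so that $t_0\le t_1\le1/2+\delta$. If $t_1\le t_0+\delta$, then $f(t_1)-f(t_0)\ge\xi(t_1-t_0)$. Otherwise $t_1$ lies between $t_0+\delta$ and $1-(t_0+\delta)$, because $t_0+\delta\le1/2-\delta$. In this case (P1) gives $f(t_1)\ge f(t_0+\delta)\ge f(t_0)+\xi\delta$. In both cases,
\[ f(t_1)-f(t_0)\ge\xi\delta(t_1-t_0)=\xi'y/n. \]
Applying \eqref{eq:quad} at $t_1$ yields
\[ \mathbb E\,f(t_0+Y/n)\ge f(t_1)-\frac{C_1y}{qn}\ge f(t_0)+\frac{\xi'y}{2n}. \]
This holds for each $\sigma$. So passing from $s^*$ to $s^0$ lowers the cost of Group~1 by at least $M\xi'y/(2n)$. By~\eqref{eq:lip}, it raises the cost of Group~2 by at most $\ell rC_1y/n$. The claim follows from the choice of~$M$.
\end{proof}

\begin{claim}\label{cl:blocks}
Let $s^*$ be zero on the frame and have $x_{ij}$ ones in block $(i,j)$. Put $z_i=\frac1\ell\sum_jx_{ij}$ and $\Delta=\max_{i,j,j'}|x_{ij}-x_{ij'}|$. Then
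\[ \cost(s^*)\ge C_0+\ell N^{-2}\bigl(\Phi(z)+\Delta^2\bigr), \]
with equality if $\Delta=0$.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Consider the $\ell$ strings of a term $L$. By~\eqref{eq:dist}, their average distance from $s^*$ is $2L(z)$. For the string with pattern $\sigma$, the deviation from this average is $\sum_{i,j}\sigma_{ij}(x_{ij}-z_i)$, which is at most $d\ell\Delta$ in absolute value. Apply \eqref{eq:quad} at $2L(z)/n=L(z)/N$ and sum over all terms. The linear parts cancel, so Group~2 costs at least
\[ \ell N^{-2}\Phi(z)-r\ell^3d^2C_1\Delta^2/n^2. \]

In Group~1, pair up the strings that have the same set $I$ and opposite patterns $\pm\sigma$. Their distances from $s^*$ are $A\pm\langle\sigma,x\rangle$. Since $f''\ge\xi$ in this range, the pair costs at least $2f(A/n)+\xi\langle\sigma,x\rangle^2/n^2$.

There are indices $i$ and $j\le\ell/2<j'$ with $|x_{ij}-x_{ij'}|\ge\Delta/2$. Indeed, if the two entries that attain $\Delta$ lie in the same half, compare both with an entry of the other half. The corresponding swapped pattern $\sigma$ satisfies
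\[ |\langle\sigma^0,x\rangle-\langle\sigma,x\rangle|=2|x_{ij}-x_{ij'}|\ge\Delta. \]
So one of these two inner products has absolute value at least $\Delta/2$, and Group~1 costs at least $C_0+M\xi\Delta^2/(4n^2)$. Adding both bounds and using the choice of $M$ and $n=2N$ proves the inequality.

If $\Delta=0$, then all deviations in Group~2 vanish, and $\langle\sigma,x\rangle=0$ for all $\sigma\in\Sigma$. Hence equality holds.
\end{proof}

Statement~(1) follows from Claim~\ref{cl:blocks} with $x_{ij}=z_i$. For~(2), note that complementing $s^*$ preserves its cost by~(P1). So we may assume that $s^*$ has at most $(n-F)/2$ ones in the frame, and apply Claims~\ref{cl:frame} and~\ref{cl:blocks}. If the resulting point $z$ is not integral, then $\Delta\ge1$.
\end{proof}

We can now give the reduction.

\begin{theorem}\label{thm:main}
Let $f$ be a cost profile that is not concave. There is a polynomial-time algorithm that maps a square system of size $\nu$ with bound $B$ to a succinctly encoded instance $(S,k,k')$ of \Agg{} with $m=O(\nu^6)$ strings of length $n=O(\nu^6B^{14})$. If the system has a solution, then $\opt(S)\le k$. Otherwise $\opt(S)\ge k'$.
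\end{theorem}

\begin{proof}
Let $C_2$ be a sufficiently large integer constant. Let $K$ be the smallest common multiple of $q$ and the denominator of $\alpha$ that exceeds $C_2\nu^3B^7$, and let $N=K^2$. We build a program that contains the variables $z_1,\dots,z_d$ of the system, each with range $[0,B]$, and one further variable for each square equation. Below, ``$\approx$'' means equality up to the gadgets' constants $C$ and an error of $O(B^5/K)$ per gadget, at all real points of the box.

\begin{description}
\item[Linear equations.] Write the equation as $\sum_{i=0}^da_iz_i=0$, where $z_0$ stands for the constant~$1$. We have
\[ \Bigl(\sum_{i=0}^da_iz_i\Bigr)^2=\sum_ia_i^2z_i^2+\sum_{i<j}\frac{a_ia_j}{2}\bigl((z_i+z_j)^2-(z_i-z_j)^2\bigr). \]
After multiplication by $c_0/B^2$, the right-hand side is a sum of $(d+1)^2$ expressions $cX^2$ with $|c|\le c_0$ and $|X|\le2B$. Add $G(c,X,0)$ for each of them. By Proposition~\ref{prop:gadget}(1), their total value is
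\begin{equation}\label{eq:lin}
\approx\ \frac{c_0}{B^2}\Bigl(\sum_{i=0}^da_iz_i\Bigr)^2.
\end{equation}

\item[Square equations.] Write the equation as $v=u^2$. Introduce a new variable $w$ with range $[0,\lceil\mu\rceil BK]$, and put $\omega=w/K$. Add the three gadgets
\[ G\Bigl(\frac1{K^2},\,w,\,v\Bigr),\qquad G\Bigl(-\frac{\mu}{2K},\,w+u,\,0\Bigr),\qquad G\Bigl(\frac{\mu}{2K},\,w-u,\,0\Bigr). \]
Note that $(\omega\pm u/K)^4=\omega^4+O(B^4/K)$. By Proposition~\ref{prop:gadget}(2), their total value is
\[ \approx\ \omega^2-2\mu\omega u+3\kappa\omega^4-\gamma v\omega^2+\lambda v^2. \]
Also add a constant number of gadgets $G(c,u,0)$ whose numbers $c$ sum to $\mu^2$, and a constant number of gadgets $G(c,v,0)$ whose numbers $c$ sum to $3\kappa\mu^4-\lambda$. Since $\gamma=6\kappa\mu^2$, the total value becomes
\begin{equation}\label{eq:sq}
\approx\ 3\kappa(\omega^2-\mu^2v)^2+(\omega-\mu u)^2.
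\end{equation}
\end{description}

Let $P\ge0$ be the sum of the expressions \eqref{eq:lin} and \eqref{eq:sq} over all equations, and let $C^*$ be the sum of the constants of all gadgets. There are $O(\nu^3)$ gadgets, so on the whole box
\begin{equation}\label{eq:approx}
\Phi=C^*+P+O(\nu^3B^5/K).
\end{equation}
The program has at most $\nu$ variables and $O(\nu^3)$ terms. The upper ends of its ranges sum to $O(\nu BK)$, so it is admissible if $C_2$ is large. Let $S$ be the instance given by Proposition~\ref{prop:strings}. It has $O(\nu^6)$ strings of length $2K^2=O(\nu^6B^{14})$.

\begin{claim}\label{cl:gap}
There is a rational constant $\zeta\in(0,1]$ such that the following holds. If the system has a solution, then $P=O(\nu B^2/K^2)$ at some integer point of the box. Otherwise $P\ge\zeta/B^2$ at every integer point of the box.
\end{claim}

\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
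Given a solution, put $w=\lfloor\mu uK\rfloor$ for each square equation $v=u^2$. Then $|\omega-\mu u|\le1/K$ and $|\omega^2-\mu^2v|\le2\mu B/K$, and all expressions \eqref{eq:lin} vanish. This proves the first statement.

If there is no solution, then every integer point violates some equation. A violated linear equation contributes at least $c_0/B^2$. For a violated square equation,
\[ \mu^2\le\mu^2|v-u^2|\le|\omega^2-\mu^2v|+|\omega-\mu u|\cdot(\omega+\mu u), \]
and $\omega+\mu u\le2\Gamma B$. So $|\omega^2-\mu^2v|\ge\mu^2/2$ or $|\omega-\mu u|\ge\mu^2/(4\Gamma B)$. In both cases \eqref{eq:sq} is at least a positive constant times $1/B^2$.
\end{proof}

Put $\varepsilon=\zeta/B^2\le1$. If $C_2$ is large, then the error in \eqref{eq:approx} and the upper bound in Claim~\ref{cl:gap} are both at most $\varepsilon/10$.

Suppose that the system has a solution. Then $\Phi\le C^*+0.2\varepsilon$ at some integer point, and Proposition~\ref{prop:strings}(1) gives
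\[ \opt(S)\le C_0+\ell N^{-2}(C^*+0.2\varepsilon). \]
Suppose that it has none. Then $\Phi\ge C^*+0.9\varepsilon$ at every integer point. At every other point, $P\ge0$ implies $\Phi+1\ge C^*-0.1\varepsilon+1\ge C^*+0.9\varepsilon$. Proposition~\ref{prop:strings}(2) gives
\[ \opt(S)\ge C_0+\ell N^{-2}(C^*+0.9\varepsilon). \]
By (P3), we can compute rationals $k<k'$ between these two bounds in polynomial time.
\end{proof}

To obtain hardness for a constant number of strings, we use the following result.

\begin{proposition}[Manders and Adleman~\cite{MA78}]\label{prop:ma}
Given positive integers $a$, $b$, and $c$ in binary, it is NP-complete to decide whether $ax^2+by=c$ has a solution in nonnegative integers $x$ and~$y$.
\end{proposition}

\begin{corollary}\label{cor:hard}
Let $f$ be a cost profile that is not concave.
\begin{enumerate}[(1)]
\item There is a constant $m_f$ such that \Agg{} in the succinct encoding is NP-hard on instances with at most $m_f$ strings.
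\item \Agg{} is NP-hard in the explicit encoding, with no bound on the number of strings.
\end{enumerate}
Both statements hold for \PMirk{} for every fixed rational $p>1$.
\end{corollary}

\begin{proof}
The equation in Proposition~\ref{prop:ma} is equivalent to the square system with equations $v=x^2$ and $av+by-c=0$ and bound $B=\max\{a,b,c\}$. This system has size five, so Theorem~\ref{thm:main} gives~(1).

An instance of the NP-hard problem \textsc{Exact Cover}~\cite{GJ79} is a square system with $B=1$, one variable per set, and one linear equation per element. For such systems the strings of Theorem~\ref{thm:main} have polynomial length and can be written out. This gives~(2). The last statement follows from the reduction in Section~\ref{sec:prelim}.
\end{proof}

\section{Few Strings: Algorithms, Integer Linear Programs, and the Explicit Encoding}

We first complete the dichotomy. The algorithm of~\cite{CHS24} uses the fact that an optimal solution is constant on the columns of each type. This fails for $p$-norms already in very small instances.

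\begin{example}
Let $S=(00000,11000)$ and $p=2$. A string that is constant on both types has Mirkin distances $(0,6)$ or $(6,0)$, of norm~$6$. The string $10000$ has distances $(4,4)$, of norm $\sqrt{32}<6$.
\end{example}

For concave profiles, some optimal solution is still constant on each type. For $p=\infty$, the ILP of~\cite{GNR03} can be used instead.

\begin{theorem}\label{thm:easy}
The following problems are fixed-parameter tractable with respect to $m$, even in the succinct encoding:
\begin{enumerate}[(1)]
\item \Agg{} for every concave cost profile $f$, and
\item \PMirk{} for $p=1$ and for $p=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The count vectors are the integer points of a box of dimension at most $2^m$. The cost is a concave function on this box, so it attains its minimum at one of the at most $2^{2^m}$ vertices. We approximate the cost of each vertex within $(k'-k)/3$. We answer yes if and only if some approximation is smaller than $(k+k')/2$.

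(2) For $p=1$, use the concave profile $t(1-t)$ and evaluate the vertices exactly; this is the algorithm of~\cite{CHS24}. For $p=\infty$, let $\rho$ be the largest integer in $[0,n/2]$ with $\rho(n-\rho)\le k$. Then $\mirk(s^*,s_i)\le k$ if and only if $\hd(s^*,s_i)\le\rho$ or $\hd(s^*,s_i)\ge n-\rho$. Each of the $2^m$ ways to choose one alternative for every $i$ yields an ILP in the count vector. It has at most $2^m$ variables, so Lenstra's algorithm~\cite{Len83} solves it in the required time.
\end{proof}

The smoothness assumption cannot be dropped from the dichotomy. The function $\min\{t,1-t\}^2$ is not concave, and it fails to be a cost profile only because of its kink at~$1/2$. Its total cost is the minimum of $2^m$ convex quadratic functions of the count vector. So for fixed $m$ it can be minimized in polynomial time in the succinct encoding~\cite{KP00}.

\paragraph{Integer linear programs}
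The ILP of~\cite{CHS24} has at most $4^m+2^m$ variables, and it can be computed from the succinct encoding. Mixed ILPs with a fixed number of integer variables are solvable in polynomial time~\cite{Len83}. Hence Corollary~\ref{cor:hard}(1) has the following consequence.

\begin{corollary}
Let $p>1$ be rational. Unless $\mathrm P=\mathrm{NP}$, no algorithm that runs in polynomial time for each fixed $m$ maps succinct instances of \PMirk{} to equivalent mixed ILPs whose number of integer variables is bounded by a function of~$m$. The same holds for \Agg{} with any nonconcave cost profile~$f$.
\end{corollary}

\paragraph{The explicit encoding}
There are at most $(n+1)^{2^m}$ count vectors, so explicit instances of \Agg{} are solvable in polynomial time for each fixed~$m$. We show that removing $m$ from the exponent amounts to doing the same for a general Diophantine problem.
\probdef{\Root}{An integer $B\ge2$ and a polynomial in $\mathbb Z[z_1,\dots,z_d]$ of degree at most four whose coefficients have absolute value at most $B$.}{Question}{Does the polynomial have a root in $\{0,\dots,B\}^d$?}
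Exhaustive search takes $B^{O(d)}$ time. We need the usual rewriting of polynomial equations.

\begin{lemma}\label{lem:rewrite}
Fix $D\ge1$. Let $E\in\mathbb Z[z_1,\dots,z_d]$ have degree at most $D$, and let $B_1,\dots,B_d$ be nonnegative integers. Suppose that $H\ge2$ bounds all $B_i$ and the absolute values of all coefficients. In polynomial time one can construct a square system of size $O(d^D)$ with bound $4H^{2D}$ that has a solution if and only if $E$ has an integer root with $0\le z_i\le B_i$ for all~$i$. Every nonnegative integer point that satisfies its equations also respects its bound.
\end{lemma}

\begin{proof}
Add the equations $z_i+z_i'=B_i$ with new variables $z_i'$. Introduce a variable for each monomial of degree between $2$ and~$D$. Such a monomial is a product $xy$ of two monomials of lower degree. Express this by new variables for $x+y$, $x^2$, $y^2$, and $(x+y)^2$, their defining equations, and the linear equation $2xy=(x+y)^2-x^2-y^2$. Now $E=0$ is a linear equation. The new variables are determined by the $z_i$, and their values are nonnegative and at most $4H^{2D}$.
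\end{proof}

\begin{theorem}\label{thm:explicit}
Let $f$ be a cost profile that is not concave, and consider the following statements.
\begin{enumerate}[(i)]
\item \Agg{} in the explicit encoding is fixed-parameter tractable with respect to $m$.
\item \Root{} can be solved in $g(d)\cdot B^{O(1)}$ time for some computable function $g$.
\end{enumerate}
Then (i) implies (ii). If $f$ is a polynomial with rational coefficients, then (ii) implies~(i). In particular, for each integer $p\ge2$, \PMirk{} in the explicit encoding is fixed-parameter tractable with respect to $m$ if and only if (ii) holds.
\end{theorem}

\begin{proof}
Assume~(i). Lemma~\ref{lem:rewrite} turns an instance of \Root{} into a square system of size $O(d^4)$ with bound $B^{O(1)}$. Theorem~\ref{thm:main} turns this system into $d^{O(1)}$ strings of length $(dB)^{O(1)}$. We write these strings out and apply the algorithm from~(i), which proves~(ii).

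Assume~(ii), and let $f$ be a polynomial of degree $D$ whose coefficients have common denominator~$\Lambda$. Then $\Lambda n^D\cost(s^*)$ is an integer polynomial $E(x)$ of degree at most $D$ in the count vector~$x$ of~$s^*$. Its coefficients, and its values on count vectors, are $O(mn^D)$ in absolute value. We may assume the same bound for $\Lambda n^Dk$, since otherwise the answer is immediate. Now $\opt(S)\le k$ if and only if
\[ E(x)+y-\lfloor\Lambda n^Dk\rfloor=0 \]
for some count vector $x$ and some integer $y$ with $0\le y\le O(mn^D)$.

Lemma~\ref{lem:rewrite} gives an equivalent square system of size $2^{O(m)}$ with bound $(mn)^{O(1)}$. Move all parts of each equation to one side, square, and add. This gives a quartic in $2^{O(m)}$ variables with coefficients at most $2^{O(m)}n^{O(1)}$ in absolute value. By the last statement of the lemma, enlarging the range of the variables to a bound of this order creates no new roots. So one call to the algorithm from~(ii) decides whether $\opt(S)\le k$, which proves~(i).

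For integer $p\ge2$, the $p$-norm is at most $k$ for some string if and only if $\opt(S)\le k^p/n^{2p}$ for the polynomial profile~$f_p$. Together with the reduction in Section~\ref{sec:prelim}, this gives the last statement.
\end{proof}

\section{Conclusion}

For succinct inputs and smooth cost profiles, the fixed-parameter algorithm for the sum of Mirkin distances extends to all concave profiles and, unless $\mathrm P=\mathrm{NP}$, to no others. The number of strings that our reduction needs is large. What is the smallest $m$ for which the succinct problem with $p=2$ is NP-hard?

For explicit inputs and integer $p\ge2$, the remaining question is the one in Theorem~\ref{thm:explicit}: can \Root{} be solved in $g(d)\cdot B^{O(1)}$ time? An instance has only $O(d^4\log B)$ bits, which leaves little room for the usual reductions from \textsc{Clique}.

Our dichotomy does not cover profiles with a kink at $1/2$, or distances that also depend on the cluster sizes. Does hardness for a constant number of succinctly encoded clusterings also hold for $p$-norms of the variation of information?

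\end{document}
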